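# Kleene Algebra Modulo Theories without Traces

Claude

*Autonomous unpublished manuscript*

## Completeness for Input–Output Equivalence, and Where It Ends

**Abstract.** Kleene algebra modulo theories (KMT) turns a domain's actions and tests into a complete, decidable Kleene algebra with tests (KAT). Its semantics logs every action, so it separates programs that compute the same result in different ways. Greenberg, Beckett and Campbell conjectured that their results carry over to non-tracing semantics. We show that this fails in general, and give a condition under which it can be repaired.

The condition, *virtual commutativity*, says that pushback leaves only commuting actions behind. It allows unbounded state and is preserved by products. Suppose a theory satisfies it and has a reset from which finitely many actions reach every state. Then, for each finite set of primitives, input–output equivalence is decidable and is axiomatized by KAT, finitely many loop-free equations, and one rule for ghost variables. Already for increasing naturals, that rule cannot be replaced by loop-free equations and equations in boundedly many variables. The condition is exact for arithmetic. Extend counters with reset, threshold tests and congruence tests by finitely many piecewise polynomial actions and finitely many arbitrary tests. Either the result is virtually commutative, or equivalence in some product of copies of it is not recursively enumerable.

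## 1 Introduction

KAT [2] is an equational calculus of control flow. Applying it to a particular language means adding data, and then proving completeness and decidability again. The KMT framework of Greenberg, Beckett and Campbell [1] does this work generically. A client explains how tests are pushed back through actions and receives a complete, decidable KAT. Client theories may have unbounded state, and they compose.

The price is a tracing semantics. In KMT, running $x:=0$ twice differs from running it once, and increments of different variables do not commute. An optimization that removes or reorders an action therefore cannot be justified. The authors conjecture [1, §3.4] that completeness and decidability extend to a merging semantics, like those of KAT+B! [4] and NetKAT [5], and they leave relational semantics as future work.

What does it take to forget the trace? We give a sufficient condition for arbitrary client theories and prove it necessary for a broad class of arithmetic ones.

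### 1.1 What is a relational KMT?

A *client theory* $T$ has a set $S$ of states, primitive actions $\pi:S\to S$, and primitive tests $\alpha\subseteq S$. A KAT term $p$ denotes a relation $[\![p]\!]$ on $S$. Tests are subidentities, and $+,\cdot,{}^*$ are union, composition and reflexive transitive closure. An equation is *valid* if its two sides denote the same relation. As usual, $p\le q$ means $p+q\equiv q$.

A *word* $w$ is a product of primitive actions, and $w(\sigma)$ is its result on $\sigma$. A *straight-line* term is a product of actions and tests. A *loop-free* term has no star. A *signature* is a finite set of primitives. In the product $T\times T'$, states are pairs and each primitive works on its own component. We write $T^k$ for a product of $k$ copies.

### 1.2 An example instance: the increasing naturals

The running example of [1], IncNat, has variables over $\mathbb N$, actions $\mathsf{inc}_x$ and $x:=n$, and tests $x>n$. We keep its axioms for tests:

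$$\neg(x>n)\cdot(x>m)\equiv0\ \ (n\le m),\qquad \mathsf{inc}_x\cdot(x>0)\equiv\mathsf{inc}_x,$$
$$\mathsf{inc}_x\cdot(x>n+1)\equiv(x>n)\cdot\mathsf{inc}_x,\qquad (x:=n)\cdot(x>m)\equiv[n>m]\cdot(x:=n).$$

Here $[n>m]$ is $1$ or $0$. We also let all primitives on distinct variables commute, and we let actions merge:

$$\mathsf{inc}_x\cdot(x:=n)\equiv(x:=m)\cdot(x:=n)\equiv(x:=n),\qquad (x:=n)\cdot\mathsf{inc}_x\equiv(x:=n+1).$$

Relational semantics also validates laws of a different kind, such as $1\le(x:=0)\cdot\mathsf{inc}_x^*$. Here the matching run depends on the input. To prove such a law we store the input in a fresh *ghost* variable $x'$, by prefixing both sides with

$$\Delta=(x:=0)\cdot(x':=0)\cdot(\mathsf{inc}_x\cdot\mathsf{inc}_{x'})^*.$$

The goal then reduces to $(\mathsf{inc}_x\cdot\mathsf{inc}_{x'})^*\le\mathsf{inc}_{x'}^*\cdot\mathsf{inc}_x^*$, which follows from commutativity.

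**Proof obligations.** In general we ask two things of a client.

**Definition 1.1.** $T$ is *initialised* if some word $\iota$ sends every state to a fixed state $o$, and every state is reachable from $o$ using a finite set $\Gamma$ of actions.

$T$ is *virtually commutative* if every signature $P$ has a *table*, consisting of:

- words $c_1,\dots,c_d$ that commute pairwise, with $c^u=c_1^{u_1}\cdots c_d^{u_d}$ for $u\in\mathbb N^d$;
- a finite set $F$ of straight-line terms, called *shapes*, with $1\in F$;
- for each $f\in F$ and each action, test or negated test $r$ from $P$, a valid equation
$$r\cdot f\equiv\textstyle\sum_k f_k\cdot c^{u_k}\qquad(f_k\in F),$$
where the sum is finite and may be empty.

A table is a form of pushback in which the object being pushed may contain actions as well as tests.

**Contributions.**

- For initialised, virtually commutative theories, relational equivalence over each signature is decidable. It is axiomatized by KAT, finitely many loop-free equations and a ghost rule (Theorem 3.4). These theories are closed under products.
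- For IncNat, the axioms above with the ghost rule are complete, and equivalence is coNEXP-complete (Corollary 3.5). Without the rule, even all valid equations that are loop-free or mention at most $k$ variables are incomplete, for every $k$ (Theorem 4.1).
- For *numeric* theories, the piecewise polynomial extensions of counters with threshold and congruence tests, virtual commutativity is necessary and sufficient for all powers to be decidable, or to be complete in the above sense (Theorem 4.2).
- With NetKAT's $\mathsf{dup}$, equivalence for IncNat is not recursively enumerable (Theorem 4.3).

**Notes for KAT experts.** We compare relations on states. This is coarser than comparing sets of words modulo valid word equations, and the ghost rule accounts for the difference. For finite-monoid affine counters, decidability is essentially known [9]. The new results are completeness, the need for the rule, and the converse.

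## 2 Case studies

### 2.1 Finite state

Every finite-state theory is virtually commutative. Take $d=0$, and one shape for each partial function denoted by a straight-line term. This covers bit vectors and NetKAT without $\mathsf{dup}$, both of which are initialised, and recovers their merging semantics.

### 2.2 Disjoint products

**Lemma 2.1 (Products).** *If $T$ and $T'$ are initialised and virtually commutative, so is $T\times T'$.*

*Proof.* Concatenate the resets, join the two sets $\Gamma$, and join the two lists of commuting words. Use the shapes $f\cdot f'$. Terms on different components commute, so for $r$ from $T$ we have $rff'\equiv\sum_kf_kf'c^{u_k}$. The other component is symmetric. ∎

### 2.3 Counters with copies or transfers

Let $S=\mathbb N^d$, with the increments $\mathsf{inc}_i$ among the actions. Given $N\ge0$ and $m\ge1$, split $\mathbb N$ into the singletons below $N$ and the *rays* $\{n\ge N:n\equiv r\bmod m\}$. An *$(N,m)$-cell* is a product of $d$ such classes. A set is *recognizable* if it is a union of $(N,m)$-cells for some $N,m$. These are the sets definable by threshold tests $x_i>n$ and congruence tests $x_i\equiv r\bmod m$.

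**Lemma 2.2 (Tables from partitions).** *Suppose that for each signature $P$ there is a finite partition of $\mathbb N^d$ into blocks, each definable by a test, such that:*

1. *each test of $P$ is a union of blocks;*
2. *each action of $P$ maps each block into a block;*
3. *on each block $a$, with a chosen point $x_a$, the words $w$ over $P$ give only finitely many functions $x\mapsto w(x)-w(x_a)$.*

*Then the theory is virtually commutative.*

*Proof.* Let $c_i=\mathsf{inc}_i$. For each block $a$ and each function in (3), consider the vectors $w(x_a)$ of the words giving that function. By Dickson's lemma they have finitely many minimal elements. Choose a word $w$ for each, and let $a\cdot w$ be a shape. Add the shape $1$. Now every term $a\cdot w$, for any word $w$ over $P$, equals a shape followed by increments. By (1) and (2), each $r\cdot f$ is a finite sum of such terms. ∎

Affine maps $x\mapsto Ax+b$ with entries in $\mathbb N$ send cells into cells. So the lemma applies, with threshold and congruence tests, whenever the matrices generate a finite monoid. Resets and copies $x:=y$ give one such monoid. Resets and transfers $(x,y):=(x+y,0)$ give another. By Lemma 2.1 the two can be combined on disjoint variables.

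### 2.4 Integer counters

Take $S=\mathbb Z$ with increment, decrement, negation, reset and congruence tests. Let $c_1,c_2$ be increment and decrement. Besides $1$, a shape is a residue test followed by $1$, negation or reset. Pushing negation back through $c_1$ or $c_2$ exchanges them, and a reset absorbs them. This gives a table. Here different vectors $u$ can give the same action $c^u$, which the framework allows.

### 2.5 A theory that does not fit

Adding $x:=2x$ to IncNat is permitted in KMT [1, §1.2]. Starting from $x=1$, the programs $x:=2x$ and $(x:=2x)\cdot\mathsf{inc}_x$ append binary digits to $x$. With two variables, terms can therefore express every rational relation on binary strings. Equivalence of rational relations is $\Pi^0_1$-hard, by reduction from Post's correspondence problem [17]. So the hypotheses of KMT alone do not give relational decidability or an effective axiomatization.

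## 3 The relational framework

Fix an initialised, virtually commutative theory $T$.

### 3.1 Soundness

Mark the primitives of the second component of $T^2$ with primes, and put

$$\Delta=\iota\cdot\iota'\cdot\Big(\sum_{\pi\in\Gamma}\pi\cdot\pi'\Big)^*.$$

We add one rule to KAT:

$$\frac{\Delta\cdot p\equiv\Delta\cdot q}{p\equiv q}\quad\text{if $p,q$ contain no primed primitive.}\qquad\text{(Ghost)}$$

**Theorem 3.1 (Soundness).** *The premise of Ghost is valid if and only if its conclusion is.*

*Proof.* From any state, $\Delta$ reaches exactly the pairs $(\sigma,\sigma)$. Hence $\Delta\cdot p$ reaches exactly the pairs $(\tau,\sigma)$ with $(\sigma,\tau)\in[\![p]\!]$. ∎

### 3.2 Normalization via pushback

Fix a signature $P$ and a table for it. A *$c$-expression* is a regular expression $A$ over $c_1,\dots,c_d$. Its Parikh image $[A]\subseteq\mathbb N^d$ is semilinear, that is, a finite union of linear sets $b+\mathbb Np_1+\dots+\mathbb Np_s$.

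**Lemma 3.2 (Normal forms).** *For every term $p$ over $P$ one can compute $c$-expressions $A_f$ such that KAT and the table prove $p\equiv\sum_{f\in F}f\cdot A_f$.*

*Proof.* Move negations to the primitive tests. Let $\mathbf f$ be the row vector of shapes. We build an $F\times F$ matrix $M_p$ of $c$-expressions with $p\cdot\mathbf f\equiv\mathbf f\cdot M_p$.

The table supplies the primitive cases, and $0$ and $1$ get the zero and identity matrices. Put $M_{p+q}=M_p+M_q$, $M_{pq}=M_pM_q$ and $M_{p^*}=M_p^*$. The last case uses the implication $XY=YZ\Rightarrow X^*Y=YZ^*$, which holds for rectangular matrices over any Kleene algebra [3]. Finally, read off the column of the shape $1$. ∎

### 3.3 Completeness

We use two classical results.

- **Commutative completeness** (Redko, Pilling; see [7]). Regular expressions with the same Parikh image are equal in every commutative Kleene algebra.
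- **Congruences are semilinear** (Eilenberg and Schützenberger [8]). Every congruence on the monoid $\mathbb N^n$ is a semilinear subset of $\mathbb N^{2n}$.

Commuting elements of a Kleene algebra generate a commutative subalgebra. So the first result applies to $c$-expressions once we assume $c_ic_j\equiv c_jc_i$.

Let $F_0$ be the set of shapes defined at $o$. For $f,g\in F_0$ put

$$Z_{fg}=\{(u,v):\iota fc^u\equiv\iota gc^v\text{ is valid}\}.$$

**Lemma 3.3 (Merging).** *Each $Z_{fg}$ is semilinear. Finitely many of the equations it describes, together with $c_ic_j\equiv c_jc_i$, imply all of them.*

*Proof.* On $\mathbb N^{F_0}\times\mathbb N^d$, relate $(x,u)$ to $(y,v)$ in three cases:

- they are equal;
- $x,y$ are the unit vectors of $f,g$, and $(u,v)\in Z_{fg}$;
- both $x$ and $y$ have coordinate sum at least $2$.

This is a congruence, because the $c_i$ commute. It is therefore semilinear, and so are its sections $Z_{fg}$.

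Write $Z_{fg}$ as a finite union of linear sets. For each, with base $(b,b')$ and periods $(p_j,p_j')$, take the equations for $(b,b')$ and for each $(b+p_j,b'+p_j')$. With $z=\iota fc^b$, they give $z\equiv\iota gc^{b'}$ and $zc^{p_j}\equiv zc^{p_j'}$. By commutativity, factors $c^{p_j}$ following $z$ can be replaced by $c^{p_j'}$ one at a time. This proves the equation for every point of the linear set. ∎

**Theorem 3.4 (Completeness).** *Let $T$ be initialised and virtually commutative, and let $P$ be a signature. There is a finite set $E$ of valid loop-free equations of $T^2$ such that an equation over $P$ is valid if and only if it follows from KAT, $E$ and Ghost. One use of Ghost, at the last step, suffices. Validity over $P$ is decidable.*

*Proof.* Soundness follows from Theorem 3.1. For completeness, we first derive every valid inclusion $\iota p\le\iota q$, with $p,q$ over $P$, without Ghost. We use these axioms:

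- the table;
- the equations $c_ic_j\equiv c_jc_i$;
- $\iota f\equiv0$ for $f\notin F_0$;
- the equations chosen in Lemma 3.3.

By Lemma 3.2,

$$\iota p\equiv\sum_{f\in F_0}\iota fA_f,\qquad\iota q\equiv\sum_{g\in F_0}\iota gB_g.$$

Let $R_{fg}=Z_{fg}\cap([A_f]\times[B_g])$, a semilinear set. The inclusion is valid exactly when

$$[A_f]=\bigcup_g\{u:\exists v.\ (u,v)\in R_{fg}\}\quad\text{for all }f\in F_0.\tag{1}$$

Assume (1), fix $f$, and decompose the sets $R_{fg}$ into linear sets. To a linear set with base $(b,b')$ and periods $(p_j,p_j')$ associate

$$X=c^b\prod_j(c^{p_j})^*,\qquad Y=c^{b'}\prod_j(c^{p_j'})^*.$$

By commutative completeness, $A_f$ is provably the sum of the terms $X$, and each $Y$ is provably below its $B_g$. It remains to prove $\iota fX\equiv\iota gY$.

Put $z=\iota fc^b$. Lemma 3.3 gives $z\equiv\iota gc^{b'}$. It also gives $zs\equiv zt$ for $s=c^{p_j}$ and $t=c^{p'_j}$. Then

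$$zt^*s\equiv zst^*\equiv ztt^*\le zt^*,$$

so $zs^*\le zt^*$ by star induction. By symmetry $zs^*\equiv zt^*$. Commuting each starred factor to the front in turn, we replace them all and obtain $\iota fX\equiv\iota gY$.

Now apply this argument to $T^2$, which qualifies by Lemma 2.1, with the signature $P\cup\Gamma\cup\Gamma'$. Let $E$ be the resulting axioms. If $p\equiv q$ is valid, so is $\Delta p\equiv\Delta q$. Both sides begin with the reset $\iota\iota'$, so this equation follows from $E$. Ghost then yields $p\equiv q$.

For decidability, the table and the sets $Z_{fg}$ are fixed. Condition (1) is thus a Presburger sentence computable from the two terms. ∎

### 3.4 The increasing naturals, revisited

**Corollary 3.5.** *KAT, Ghost and the axioms of §1.2 are complete for relational equivalence in IncNat. With the variables part of the input and constants in binary, equivalence is coNEXP-complete.*

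*Proof.* Restrict to the variables that occur and their ghosts, and let $N$ bound the thresholds. Let the $c_i$ be the increments. Take as shapes $1$ and the terms $a\cdot\rho$, where $a$ is an $(N+1,1)$-cell and $\rho$ sets some of the variables to $0$.

The test axioms express every test with thresholds at most $N$ as a sum of cells, and they push cells back through actions. For negated tests we use the KAT fact that $pa\equiv bp$ implies $p\neg a\equiv\neg b\,p$ [1]. The action axioms rewrite $\pi\cdot\rho$ as resets followed by increments. So the table is derivable. They also prove that each $\iota f$ is $\iota$ or $0$, and each $Z_{fg}$ is the diagonal. Hence they derive all of $E$.

For the upper bound, take an NFA over primitives and negated tests for the part of $\Delta p$ after the reset. Form a new NFA on pairs (state, shape). For each transition $s\xrightarrow{r}s'$ and each summand $f_kc^{u_k}$ of $r\cdot f$, add a path labelled $c^{u_k}$ from $(s,f_k)$ to $(s',f)$. Initial pairs have an initial state and a shape in $F_0$. Final pairs have a final state and the shape $1$. This NFA has exponential size $n$ and linearly many letters $k$. Its Parikh image is the set of outputs of $\Delta p$. Do the same for $q$. We then use three known bounds:

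- The Parikh image can be computed in time $2^{O(k^2\log(kn))}$, as a union of linear sets with at most $k$ periods each [12].
- Distinct semilinear sets differ on a vector whose bit size is polynomial in their descriptions [13].
- Integer programs in $k$ variables are solvable in time $k^{O(k)}$ times a polynomial [14].

So a distinguishing vector can be guessed and checked in exponential time.

For the lower bound, equality of Parikh images of NFAs is coNEXP-hard [11]. Encode an NFA with one variable per letter and a program counter. Reset all variables at the start, and reset the program counter at the end. ∎

## 4 Limits of the framework

### 4.1 The ghost rule is needed

The axioms of IncNat are schemes with numeric parameters, each mentioning at most two variables. No list of that kind is complete without Ghost.

**Theorem 4.1 (No bounded axiomatization).** *Let $k\ge1$. Let $E_k$ consist of all valid equations between IncNat terms that are loop-free or mention at most $k$ variables. Some valid equation in $2k+1$ variables does not follow from KAT and $E_k$, even if the proof uses further variables.*

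*Proof.* Index variables $x_i$ cyclically modulo $2k+1$, and put

$$R_i=(x_i:=0)(x_{i+1}:=0)(\mathsf{inc}_{x_i}\mathsf{inc}_{x_{i+1}})^*\,\mathsf{inc}_{x_{i+1}}^*,\qquad R=\sum_iR_i.$$

So $R_i$ overwrites $x_i,x_{i+1}$ with any values such that $x_i\le x_{i+1}$. Numbers cannot strictly decrease all the way around a cycle, so $1\le R$ is valid.

Read a term $e$ as a language $L(e)$ of strings whose letters are primitives and negated tests. Call a string *eventually trivial* if, for some $N$, it fixes every state whose variables all exceed $N$. Let

$$D=\{w:[\![w]\!]\subseteq[\![R]\!]\text{ and $w$ is not eventually trivial}\}.$$

Write $e\preceq f$ if $uL(f)v\subseteq D$ implies $uL(e)v\subseteq D$ for all strings $u,v$. Since $L(R)\subseteq D$ and the empty string is not in $D$, we have $1\not\preceq R$.

On languages, this preorder contains inclusion, is compatible with concatenation, and is closed under arbitrary unions on the left. It therefore respects the axioms and induction rules of Kleene algebra. Boolean reasoning only contributes valid loop-free equations. So it suffices to show $e\preceq f$ for each equation $e\equiv f$ of $E_k$.

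Suppose $uL(f)v\subseteq D$ and $w\in L(e)$. By validity, $[\![uwv]\!]\subseteq[\![ufv]\!]\subseteq[\![R]\!]$. Suppose for contradiction that $uwv$ is eventually trivial. Then $u$ and $v$ contain no assignment.

Choose a witness $N$ above all thresholds in $u,f,v$, and let $\Omega$ be the set of states whose variables all exceed $N$. A string of $uL(f)v$ is defined either everywhere or nowhere on $\Omega$. If defined, it makes each assigned variable constant and adds a constant to each other variable.

Each $\sigma\in\Omega$ is fixed by some $h\in uL(f)v$. If $h$ had no assignment it would fix all of $\Omega$, contradicting $h\in D$. So $h$ assigns some variable $z$ of $f$, and always leaves $z$ with the value $\sigma(z)$.

If $f$ is loop-free, there are finitely many $h$. Taking all values of $\sigma$ large gives a contradiction.

Otherwise $f$ mentions at most $k$ variables, so for some $i$ it mentions neither $x_i$ nor $x_{i+1}$. Choose $\sigma\in\Omega$ with $\sigma(x_j)>\sigma(x_{j+1})$ for all $j\ne i$, and take $h,z$ as above. Let $\tau$ be $\sigma$ with $z$ increased by one. Then $h(\tau)=\sigma$, so $(\tau,\sigma)\in[\![R_j]\!]$ for some $j$. The order of the values forces $j=i$. But $R_i$ does not change $z$, a contradiction. ∎

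### 4.2 Virtual commutativity is needed

A map $\mathbb N^d\to\mathbb N^d$ is *piecewise polynomial* if $\mathbb N^d$ is a finite union of linear sets on each of which the map is given by rational polynomials. This includes all polynomial maps and all Presburger-definable maps, such as truncated subtraction, maximum and division by a constant.

A *numeric theory* has states $\mathbb N^d$, with $d\ge1$, and the following primitives:

- the increments, and the reset of the whole state to $0$;
- all threshold and congruence tests;
- finitely many further actions, each piecewise polynomial;
- finitely many further tests, which may be arbitrary sets.

We do not assume that it satisfies the pushback condition of [1].

**Theorem 4.2 (Dichotomy).** *For a numeric theory $T$, the following are equivalent.*

1. *$T$ is virtually commutative.*
2. *Over every signature of every power $T^k$, equivalence is decidable.*
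3. *Over every signature of every power $T^k$, the valid equations follow from KAT, Ghost and finitely many valid loop-free equations.*

*If these fail, equivalence over some signature of some power is $\Pi^0_1$-hard.*

*Proof.* Lemma 2.1 and Theorem 3.4 show that (1) implies (2) and (3). Either of (2) and (3) makes equivalence recursively enumerable, which excludes $\Pi^0_1$-hardness. Appendix A shows that if no power is $\Pi^0_1$-hard, then (1) holds. ∎

The proof uses the congruence tests, and we claim no classification without them.

### 4.3 Selective tracing

NetKAT's semantics lies between the tracing and relational ones. A configuration is a nonempty list of states, primitives work on its head, and $\mathsf{dup}$ duplicates the head. Both extremes are decidable for IncNat, but this intermediate semantics is not.

**Theorem 4.3 (Histories).** *Equivalence for IncNat with $\mathsf{dup}$ is $\Pi^0_1$-hard, already with five variables.*

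*Proof.* Given a two-counter machine [18], let $p$ reset all variables and follow the machine's control until it halts. Counter $i$ is represented by $x_i-y_i$, so both updates are increments. At each zero test, $p$ guesses the outcome, writes a code for the counter and the guess into $z$, and runs $\mathsf{dup}$.

The states in which $z$ records a wrong guess form a semilinear set. A term $W$ made of resets and increments generates exactly these states. Let $H$ generate all states in the same way. Then

$$p\le(H\cdot\mathsf{dup})^*\cdot W\cdot\mathsf{dup}\cdot(H\cdot\mathsf{dup})^*\cdot H$$

holds exactly when every run of $p$ makes a wrong guess. That is, it holds exactly when the machine does not halt. ∎

## 5 Related work

KMT [1] is the closest work, and the source of both pushback and the question. Kozen and Mamouras [6] handle merging through rewriting rules whose right-hand sides have at most one letter. Such rules do not express commutation of two unbounded counters. StacKAT [15] has a relational semantics with one unbounded stack and a complete axiomatization of its stack fragment. Two stacks are undecidable, so it is not closed under products.

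Xu, Zhou, Walker and Kincaid [16] prove that Kleene algebra with commutativity conditions is decidable exactly when the conditions are transitive. In that case it is complete for languages modulo commutation. Their actions are uninterpreted, so tests, overwriting and input-dependent laws do not arise. Like theirs, our proof rests on commutative completeness [7].

The finite-monoid condition is familiar from counter systems. Blondin, Haase, Mazowiecki and Raskin [9] show that it makes the reachability relations of affine integer VASS semilinear. They read runs backwards while storing a matrix in the control state, and Lemma 3.2 is an equational form of that idea. They also show that the condition is not necessary for decidable *reachability*. Blondin and Raskin [10] classify reachability for classes of matrices. Theorem 4.2 instead concerns equivalence, and covers tests and piecewise polynomial actions.

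Recording the input in auxiliary variables is a standard device of Hoare logic. The preorder in Theorem 4.1 follows the closed-language semantics of Kleene algebra with hypotheses [21].

## 6 Conclusion

KMT's combination of unbounded state, products and completeness survives the move to input–output equivalence, under a stronger client obligation and with one extra rule. For numeric theories, the obligation cannot be weakened without losing decidability in some power. We have not classified arbitrary non-numeric theories, or theories such as a stack that are decidable alone but not in products.

## A Dichotomy proofs

Let $T$ be numeric. Call it *hard* if equivalence over some signature of some power is $\Pi^0_1$-hard. We show that if $T$ is not hard, it is virtually commutative.

We describe programs using finite control, which Kleene's theorem converts into terms. Any semilinear set of states can be generated by resets followed by a regular expression over increments.

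### A.1 Three reductions

**Lemma A.1 (Sources of hardness).** *$T$ is hard if it has any of the following.*

- *A **comparator**: terms $\mathsf{init},\mathsf{up},\mathsf{down},\mathsf{check}$ over some power such that, from every state and for every string $s$ over $\{\mathsf{up},\mathsf{down}\}$, the term $\mathsf{init}\cdot s\cdot\mathsf{check}$ has a run exactly when $s$ has equally many of each.*
- *A **log**: terms $\ell_0,\ell_1$ denoting functions, and a state from which distinct strings of equal length over $\{\ell_0,\ell_1\}$ give distinct results.*
- *A **curve**: a term over $T^2$ that begins with the reset and whose outputs, projected to two coordinates, are exactly the pairs $(n,Q(n))$, $n\in\mathbb N$, for a polynomial $Q$ of degree at least $2$.*

*Proof.* A comparator implements an integer counter, started by $\mathsf{init}$, with zero test $\mathsf{zero}=\mathsf{check}\cdot\mathsf{init}$. A sequence of operations has a run exactly when all its zero tests are true. In particular, operations after the last test cannot block, since they extend to a balanced string. With an auxiliary counter $z$ holding zero,

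$$(\mathsf{down}_x\mathsf{up}_z)^+\cdot\mathsf{zero}_x\cdot(\mathsf{up}_x\mathsf{down}_z)^*\cdot\mathsf{zero}_z$$

succeeds exactly when $x>0$, and it restores both values. So three disjoint comparators simulate a two-counter machine. The resulting term equals $0$ exactly when the machine does not halt.

Given a log, count the length of the string in another copy of $T$. All strings then give distinct states. Two such logs represent rational relations faithfully, and [17] applies as in §2.5.

Given a curve, note that $n^2$ is a rational linear combination of $Q(n),\dots,Q(n+\deg Q)$, and that $2xy=(x+y)^2-x^2-y^2$. Every recursively enumerable set is Diophantine [19]. So the halting set has the form

$$\{t:\exists n_1,\dots,n_k.\ \varphi(t,n_1,Q(n_1),\dots,n_k,Q(n_k))\}$$

for a Presburger formula $\varphi$. Let $p$ run the curve in $k$ copies of $T^2$. Let $q_t$ generate all states whose chosen coordinates falsify $\varphi(t,\cdot)$. Then $p\le q_t$ is valid exactly when $t$ is outside the halting set. ∎

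**From now on, assume that $T$ is not hard.**

### A.2 Tests are recognizable and actions are affine on cells

**Lemma A.2 (Single loops).** *If a term $h$ denotes a total function and $a$ is a test, there are only finitely many sets $h^{-n}(a)$.*

*Proof.* Give a pair $(\sigma,\tau)$ *height* $n$ if $n$ is least such that $h^n(\sigma)$ and $h^n(\tau)$ disagree on $a$. If heights are bounded by $n_0$, every $h^{-n}(a)$ is a Boolean combination of those with $n\le n_0$, and we are done.

Otherwise every height occurs, since applying $h$ lowers a positive height by one. In $T^4$, let $\mathsf{init}$ generate any state $(\sigma,\tau,\sigma,\tau)$. Let $\mathsf{up}$ check that the first pair agrees on $a$, then apply $h$ to both its members. Let $\mathsf{down}$ do the same to the second pair. Let $\mathsf{check}$ require both pairs to disagree. A run succeeds exactly when both step counts equal the height of $(\sigma,\tau)$. This is a comparator, a contradiction. ∎

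Take $h=\mathsf{inc}_i$. For each test $a$ we obtain $N,m$ such that $x$ and $x+me_i$ agree on $a$ whenever $x_i\ge N$, where $e_i$ is the unit vector. Hence **every test is recognizable**.

**Lemma A.3 (Preimages).** *If $\pi$ is a primitive action, $a$ is a test, and $X=\pi^{-1}(a)$ is semilinear, then $X$ is recognizable.*

*Proof.* By quantifier elimination, $X$ is a Boolean combination of integer linear inequalities and linear congruences modulo some $m$. Let $D_i$ be the set of $x$ such that exactly one of $x$ and $x+me_i$ lies in $X$. If the $i$th coordinate is bounded on $D_i$ for every $i$, then $X$ is recognizable.

Otherwise some $D_i$, being semilinear, contains a set $b+\mathbb Np$ with $p_i>0$. At each point of $D_i$, adding $me_i$ changes the truth of an inequality. So $D_i$ lies in finitely many hyperplanes $\lambda_j(x)=\gamma_j$, $1\le j\le k$, with integer coefficients and $\lambda_j(e_i)\ne0$.

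Put $u=p_ie_i$ and $v=p-u$, and choose an integer $L>\max_j|\gamma_j-\lambda_j(b)|$. For $s,t\in\mathbb N$, we claim that the points

$$b+rp+L(su+tv),\qquad r=0,\dots,k,$$

all lie in $D_i$ exactly when $s=t$. If $s=t$, they lie in $b+\mathbb Np$. Conversely, if they all lie in $D_i$, two of them share a hyperplane $j$. Then $\lambda_j(p)=0$ and $L(s-t)\lambda_j(u)=\gamma_j-\lambda_j(b)$. Since $\lambda_j(u)$ is a nonzero integer, $s=t$.

In $T^{2(k+1)}$, let $\mathsf{init}$ load the pairs $(b+rp,\ b+rp+me_i)$. Let $\mathsf{up}$ add $Lu$ to every copy, and let $\mathsf{down}$ add $Lv$. Let $\mathsf{check}$ apply $\pi$ to every copy and require each pair to disagree on $a$. This is a comparator, a contradiction. ∎

**Lemma A.4 (Affine pieces).** *For some $N,m$, every primitive action is affine on every $(N,m)$-cell.*

*Proof.* Let $g:\mathbb N^d\to\mathbb N$ be one coordinate of a primitive action. Cover $\mathbb N^d$ by linear sets $L$ on which $g$ is a polynomial $g_L$, and let $D$ be a common denominator of the coefficients. For each $M$,

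$$x\equiv y\pmod{DM}\quad\Longrightarrow\quad g_L(x)-g_L(y)\in M\mathbb Z.$$

So the sets $\{x:g(x)\equiv r\bmod M\}$ are semilinear, and hence recognizable by Lemma A.3.

We show by induction on $d$ that any piecewise polynomial $g$ with this last property is polynomial on the cells of some partition. The case $d=0$ is trivial.

Let $s_L$ be the sum of the periods of $L$. Call $L$ *wide* if $s_L$ is positive in every coordinate, and *full* if its periods span $\mathbb Q^d$. Full sets are wide. Choose $N$ so that only wide sets meet $[N,\infty)^d$. Choose $m$ so that the periods of each full set generate a group containing $m\mathbb Z^d$.

Let $a$ be an $(N,m)$-cell all of whose coordinates are rays. Finitely many hyperplanes cannot cover it, so it meets a full set $L_0$. Take $x\in a$, lying in a wide set $L$, and fix $M$. Suppose $g\bmod M$ is constant on $(N',m')$-cells, and let $t\ge N'$ be a positive multiple of $DMm'$.

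Then $x'=x+ts_L$ lies in $L$. Also, $x$ differs from a point of $L_0$ by an integer combination of the periods of $L_0$. So $y=x+Kts_{L_0}$ lies in $L_0$ for a large enough integer $K$. The points $x'$ and $y$ share an $(N',m')$-cell. Modulo $M\mathbb Z$ we get

$$g(x)=g_L(x)\equiv g_L(x')=g(x')\equiv g(y)=g_{L_0}(y)\equiv g_{L_0}(x).$$

As $M$ was arbitrary, $g=g_{L_0}$ on $a$. The remaining cells lie in finitely many slices $x_i=n$ with $n<N$. Apply induction to these and take a common refinement.

Finally, suppose that on some cell $g$ has degree at least $2$ in the ray coordinates. Let $b$ be a point of the cell. Choose $u$ with $b+\mathbb Nu$ inside the cell and with the leading homogeneous part of $g$ nonzero at $u$. Then $Q(n)=g(b+nu)$ gives a curve, a contradiction. ∎

Fix such $N,m$. Let $\partial\pi(\sigma)$ be the matrix of $\pi$ on the cell of $\sigma$, with zero columns at the singleton coordinates. Thus

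$$\pi(\tau)-\pi(\sigma)=\partial\pi(\sigma)(\tau-\sigma)$$

whenever $\tau$ and $\sigma$ share a cell. Since $\pi$ takes values in $\mathbb N^d$ along every ray, $m\,\partial\pi(\sigma)$ has entries in $\mathbb N$. Extend the notation to words: the empty word has the identity matrix, and $\partial(w\pi)(\sigma)=\partial\pi(w(\sigma))\,\partial w(\sigma)$.

### A.3 Large values stay large

**Lemma A.5 (No descents).** *For each $N'\ge N$ there is $B\ge N'$ such that, for all $\sigma,w,i,j$,*

$$\sigma_i\ge B\ \text{ and }\ \partial w(\sigma)_{ji}>0\quad\Longrightarrow\quad w(\sigma)_j\ge N'.$$

*Proof.* Otherwise some $i$ has counterexamples with $\sigma_i$ arbitrarily large. In $T^2$, take $\mathsf{init}=\Delta$, $\mathsf{up}=\mathsf{inc}_i$ and $\mathsf{down}=\mathsf{inc}'_i$.

The term $\mathsf{check}$ repeatedly verifies that both copies lie in the same $(N,m)$-cell and applies the same action to both. Its finite control stores the support $J$ of the $i$th column of the product of the matrices used so far. This is possible because the matrices are nonnegative. It may stop when, for some $j\in J$, both copies have the same value below $N'$ at $j$.

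After $s$ steps $\mathsf{up}$ and $t$ steps $\mathsf{down}$, the difference between the copies remains $s-t$ times that column throughout $\mathsf{check}$. So stopping implies $s=t$. If $s=t$, choose a counterexample with $\sigma_i\ge s$ and start both copies from $\sigma-se_i$. We have a comparator, a contradiction. ∎

Call $i$ *safe at* $\sigma$ if $\partial w(\sigma)_{ji}>0$ implies $w(\sigma)_j\ge N$ for all $w,j$. Three facts follow.

- Safe coordinates are ray coordinates, by taking $w$ empty.
- The values of unsafe coordinates are uniformly bounded, by Lemma A.5.
- If $i$ is safe at $\sigma$ and $\partial\pi(\sigma)_{ji}>0$, then $j$ is safe at $\pi(\sigma)$, by nonnegativity.

Let the *type* of $\sigma$ be its set $I$ of safe coordinates together with its values outside $I$. There are finitely many types. For each $\sigma$ and $\pi$, draw an edge from the type of $\sigma$ to the type of $\pi(\sigma)$. Label it with the submatrix of $\partial\pi(\sigma)$ whose columns are safe at $\sigma$ and whose rows are safe at $\pi(\sigma)$. This is a finite graph.

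Let $\Lambda$ be the set of matrix products along its paths, including empty paths. By the third fact, a column of $\partial w(\sigma)$ that is safe at $\sigma$ is a column of a member of $\Lambda$, padded with zeros.

### A.4 There are finitely many linear parts

**Lemma A.6 (Finiteness).** *$\Lambda$ is finite.*

*Proof.* Suppose not. A finitely generated semigroup of rational matrices is finite if each element has only finitely many distinct powers [20]. Apply this to block matrices indexed by types, with one generator for each edge, holding its label in the corresponding block. Every product is zero or has a single nonzero block, and it squares to zero unless that block is diagonal. So some cycle has a matrix $A$ with infinitely many powers.

*Running the cycle.* For a type $\theta$ with safe set $I$, let $X_\theta\cong\mathbb N^I$ be the set of states having the prescribed values outside $I$. Consider an edge $\theta\to\theta'$ arising from $\sigma$ and $\pi$. Associate to it the following term: round each coordinate $i\in I$ up to a multiple of $m$, add $\sigma_i$ to it, and then apply $\pi$. Congruence tests and increments suffice for the rounding, and the term denotes a total function.

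On $X_\theta$, this term applies $\pi$ to a point $\sigma+y$ in the cell of $\sigma$, with $y$ supported on $I$. The result $\pi(\sigma)+\partial\pi(\sigma)y$ lies in $X_{\theta'}$.

Compose these terms around the cycle, and let $\theta$ and $I$ now refer to its base. We get a total function $h$ preserving $X_\theta\cong\mathbb N^I$. Let $M$ be $m$ raised to the length of the cycle. Then $MA$ is integral, and on $\mathbb N^I$,

$$x\equiv y\pmod M\quad\Longrightarrow\quad h(x)-h(y)=A(x-y).\tag{2}$$

*Bounding denominators.* By (2), $h^n(x)\bmod M$ depends only on $x\bmod M^{n+1}$. By Lemma A.2, there are only finitely many functions $x\mapsto h^n(x)\bmod M$. So for some multiple $K$ of $M$, they all depend only on $x\bmod K$. Induction with (2) gives

$$h^n(Ke_i)-h^n(0)=KA^ne_i\equiv0\pmod M.$$

Let $\mathcal L$ be the additive monoid generated by the columns of all the matrices $KA^n$, $n\ge0$. Then $K\mathbb N^I\subseteq\mathcal L\subseteq M\mathbb N^I$ and $A\mathcal L\subseteq\mathcal L$.

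Append increments to $h$ so that $h(0)\in K\mathbb N^I$. This preserves (2). Now $h(x)=Ax+h(0)$ on $\mathcal L$, and $h$ preserves $\mathcal L$. For $s$ and $i$ chosen below and $\beta\in\{0,1\}$, let $\ell_\beta$ run $h^s$ and then add $\beta Ke_i$. On $\mathcal L$,

$$\ell_\beta(x)=A^sx+b+\beta Ke_i$$

for a fixed vector $b$. Let $\lambda$ be the spectral radius of $A$.

*Case $\lambda>1$.* By Perron–Frobenius there is a nonzero row vector $\varphi\ge0$ with $\varphi A=\lambda\varphi$. Choose $i$ with $\varphi_i>0$ and $s$ with $\lambda^s\ge2$. Starting at $0\in\mathbb N^I$, the string $\ell_{\beta_1}\cdots\ell_{\beta_n}$ reaches a point with $\varphi$-value

$$\gamma_n+K\varphi_i\sum_{t=1}^n\beta_t\lambda^{s(n-t)},$$

where $\gamma_n$ depends only on $n$. For fixed $n$, this value determines the $\beta_t$. We have a log, a contradiction.

*Case $\lambda\le1$.* The matrix $A$ preserves the full-rank lattice generated by $\mathcal L$, so its characteristic polynomial has integer coefficients. By Kronecker's theorem, its nonzero eigenvalues are roots of unity. Let $s\ge|I|$ be a common multiple of their orders. Then $A^s$ is the direct sum of a zero map and a unipotent map, so the entries of $A^{st}$ are polynomials in $t$ for $t\ge1$.

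These polynomials are not all constant, since otherwise $A^{2s}=A^s$ and $A$ would have finitely many powers. Let entry $(j,i)$ be nonconstant. The $j$th coordinate of

$$\ell_\beta^{\,n+1}(0)=\sum_{t=0}^nA^{st}(b+\beta Ke_i)$$

is a polynomial $Q_\beta(n)$, and $Q_1-Q_0$ has degree at least $2$. So one of $Q_0,Q_1$ has degree at least $2$. Iterating the corresponding $\ell_\beta$ while counting in a second copy gives a curve, a contradiction. ∎

### A.5 Building the table

Let $K$ be a common denominator of the entries of the matrices in $\Lambda$. Take any $N'\ge N$ and any multiple $m'$ of $m$, and let $B$ be given by Lemma A.5.

If $\sigma_i\ge B$, then $i$ is safe at $\sigma$. Put $\delta=Km'e_i$. For every word $w$, the vector $\partial w(\sigma)\delta$ lies in $m'\mathbb N^d$, and it is supported on coordinates where $w(\sigma)\ge N'$. Induction on $w$ therefore shows that

$$w(\sigma+\delta)=w(\sigma)+\partial w(\sigma)\delta,\qquad\partial w(\sigma+\delta)=\partial w(\sigma),$$

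and that $w(\sigma+\delta)$ and $w(\sigma)$ share an $(N',m')$-cell.

Every point of a $(B,Km')$-cell is reached from its least point by such steps. So we have:

> (†) Every word maps each $(B,Km')$-cell into a single $(N',m')$-cell. On each $(B,Km')$-cell the words are affine, with only finitely many linear parts.

Given a signature $P$, choose $N',m'$ so that its tests are unions of $(N',m')$-cells. Define $\sigma\sim\tau$ if $w(\sigma)$ and $w(\tau)$ share a $(B,Km')$-cell for every word $w$. This equivalence is preserved by all actions and refines the $(B,Km')$-cells.

Apply (†) again, with $(B,Km')$ in place of $(N',m')$. It shows that the classes of $\sim$ are unions of cells of one finer partition. So there are finitely many classes, each definable by a test. They satisfy conditions (1) and (2) of Lemma 2.2 by construction, and condition (3) by (†).

Hence $T$ is virtually commutative. This completes the proof of Theorem 4.2. ∎
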